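# Exact MDL histograms are as hard to compute as shortest cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Irregular histograms selected by the Minimum Description Length (MDL) principle can be computed exactly in cubic time, or greedily in linearithmic time with no guarantee. We show that a fast exact method would break a long-standing barrier in graph algorithms. Consider the Enum, G-Enum and NML criteria, on worst-case univariate data of size $n$ with a grid of polynomial size. An exact algorithm running in time $n^{2-\sigma}$, for any $\sigma>0$, would give a truly subquadratic randomised algorithm for shortest cycles in sparse directed graphs with polynomially bounded weights. So would an algorithm running in time $n^{1+\kappa-\sigma}$ on data whose optimal histograms have at most $n^\kappa$ intervals. The same conclusions hold for V-optimal histograms, that is, least squares segmentation of a scalar sequence with a given budget of intervals. In the other direction, for every fixed $\delta>0$, the Enum and G-Enum criteria can be minimised in near-linear time up to $\delta$ nats per interval of the optimum.

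## 1. Introduction

A histogram with unequal intervals can follow a density across several scales, provided the intervals are well chosen. MDL automates this choice by selecting the histogram that gives the data the shortest code. Kontkanen and Myllymäki (2007) used the Normalized Maximum Likelihood (NML) code. Zelaya Mendizábal, Boullé and Rossi (2023) introduced the enumerative criteria Enum and G-Enum.

The main obstacle on large data sets is the search for the optimum. Zelaya Mendizábal et al. reduce the exact minimisation of Enum to an $O(n^3)$ dynamic programme, and then replace it with an $O(n\log n)$ greedy heuristic. This raises two questions. Is it necessary to give up exactness? If so, what can a fast method guarantee? We prove three results.

- **Exact minimisation is hard.** Finding short cycles in a graph reduces to finding an optimal Enum, G-Enum or NML histogram. Unless shortest cycles in sparse graphs can be found in truly subquadratic time, exact minimisation requires time $n^{2-o(1)}$. It requires time $n^{1+\kappa-o(1)}$ when the optimum has at most $n^\kappa$ intervals.
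- **V-optimal histograms are hard as well.** The same conditional bounds hold for least squares segmentation into at most $K$ intervals.
- **A small error per interval removes the difficulty.** For Enum and G-Enum, near-linear time suffices to come within $\delta K^*$ nats of an optimum with $K^*$ intervals, on every data set.

The lower bounds concern specially constructed data, and exact or inverse-polynomial accuracy. They use grids whose size is polynomial in $n$. Some growth is necessary, since dynamic programming takes linear time on a grid of fixed size.

The proof has two ingredients. First, a univariate sample can simulate an arbitrary network of wires, crossings included, with little overhead. Second, the MDL penalty is strictly concave in the number of intervals, and this couples distant parts of the sample. We use the coupling to force a path through the network to end on the wire where it started.

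Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the lower bounds, and Section 5 builds the hard data sets. Section 6 gives the approximation result and Section 7 concludes. All proofs are in the appendices.

## 2. Related work

Dynamic programming for piecewise approximation goes back to Bellman (1961). Kanazawa (1988) applied it to irregular histograms, and Jagadish et al. (1998) to V-optimal histograms, at a cost of $O(n^2K)$. When the penalty is not linear in $K$, the usual procedure solves the problem for every $K$. Rozenholc et al. (2010) and Simensen et al. (2025) avoid the resulting cubic cost by thinning the grid greedily.

Pruning makes exact segmentation fast on many inputs (Killick et al., 2012; Maidstone et al., 2017). Runge et al. (2025) give sequences on which no pruning occurs. Such examples limit a family of algorithms, but not the problem itself. Fast approximation schemes for a fixed $K$ are given by Guha et al. (2006) and Tatti (2019).

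Künnemann et al. (2017) prove conditional lower bounds for several other one-dimensional dynamic programmes. We know of no earlier superlinear conditional lower bound for univariate MDL or V-optimal histograms. The difficulty is that all interval costs are determined by $n$ numbers through one fixed formula, so they cannot be assigned freely.

The closest reduction is that of Kociumaka and Polak (2023) for hop-bounded shortest paths in general graphs. They use the number of edges of a path to make two distant choices agree, and we borrow this idea for V-optimal histograms. We also use the permutation networks of Beneš (1964) and the vertex sampling of Ullman and Yannakakis (1991). The construction of Section 5.3 is analogous to the design of a pair of optical surfaces by a differential equation (Wassermann and Wolf, 1949). The linearisation of a concave penalty, used in Section 6, appears in Killick et al. (2012).

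## 3. Irregular histograms and shortest cycles

### 3.1. The criteria

A data set consists of $n$ observations on a grid of $E$ cells, whose first and last cells are occupied. A histogram groups the cells into $K$ consecutive intervals. Interval $k$ has $E_k$ cells and $h_k$ observations. We call the endpoints *cuts*.

The **Enum** criterion is

$$
g(K)+\log n!+\sum_{k=1}^K\bigl(h_k\log E_k-\log h_k!\bigr),
$$

with the penalty

$$
g(K)=\log^*K+\log\binom{E+K-1}{K-1}+\log\binom{n+K-1}{K-1}.
$$

Here $\log^*K$ is a constant plus the sum of the positive terms among $\log_2K,\ \log_2\log_2K,\dots$

For **G-Enum**, $E$ is a power of two, and one also minimises over a divisor $G$ of $E$. Cuts must lie at multiples of $E/G$. The term $\log\binom{E+K-1}{K-1}$ becomes $\log^*G+\log\binom{G+K-1}{K-1}$.

The **NML** criterion, which we minimise over $K\le n$, is

$$
g(K)+n\log n+\sum_{k=1}^Kh_k\log\frac{E_k}{h_k},\qquad g(K)=\log\binom E{K-1}+\log\mathcal R(n,K),
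$$

where $\mathcal R(n,K)$ is the multinomial normalising sum.

**Proposition 1.** *Let $E\ge n^3$. For Enum and NML, $g$ is increasing, and $g(K+1)-g(K)=\log E+O(\log n)$ for $K<n$. In this range, once $K$ exceeds an absolute constant, these increments decrease by at least $1/(2n)$ at each step.*

A **V-optimal** histogram of a sequence partitions it into at most $K$ intervals so as to minimise the sum of squared deviations from the interval means.

### 3.2. Shortest cycles

Running times refer to a word RAM, and $\tilde O$ hides polylogarithmic factors.

A minimum weight cycle in a directed graph with $m$ edges can be found in time $\tilde O(m^2)$, by one shortest path computation per vertex. To our knowledge, no polynomial improvement is known for sparse graphs (see Agarwal and Ramachandran, 2018; Lincoln et al., 2018).

**Shortest cycle hypothesis.** *For every $\sigma>0$ there is a $c$ such that no randomised algorithm solves this problem in time $O(m^{2-\sigma})$ for weights in $\{1,\dots,m^c\}$.*

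This follows from the $k$-Cycle hypothesis of Ancona et al. (2019). Our reductions do not assume it. It is needed only to read them as lower bounds.

## 4. Complexity of optimal histograms

Fix $c\ge1$. A *cycle instance* consists of:

- a directed graph with $m$ vertices, between 1 and $m$ edges, and weights in $\{1,\dots,m^c\}$;
- an integer $L$ with $1\le L\le m$;
- a set of $N$ source vertices, where $N$ is a power of two.

Its *answer* is the least weight of a closed walk with $L$ edges that starts at a source, or $+\infty$ if there is none. We assume throughout that $m$ exceeds a suitable constant.

**Theorem 1.** *Fix $c$ and one of the criteria Enum, G-Enum and NML. There is a constant $C$ such that every cycle instance can be converted, in time $\tilde O(Lm)$, into a data set with*

$$
m\le n=O(Lm\log^2m),\qquad E\le n^C,
$$

*and the following property. Every histogram within $n^{-C}$ of the minimum of the criterion has $O(N+L\log m)$ intervals, and the answer can be read from it in time $\tilde O(n)$.*

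**Theorem 2.** *Fix $c$. Every cycle instance can be converted, in time $\tilde O(Lm)$, into a sequence of $n$ polynomially bounded integers and a budget $K$, where $m\le n=O(Lm\log^2m)$ and $K=O(N+L\log m)$. The answer can be read from any V-optimal histogram in time $\tilde O(n)$.*

**Corollary 1.** *Let $0<\kappa\le1$ and $0<\sigma\le\kappa/2$. Suppose that one of the three MDL criteria can be minimised exactly in time $n^{1+\kappa-\sigma}(\log E)^{O(1)}$, on all data sets whose optimal histograms have at most $n^\kappa$ intervals. Then minimum weight cycles, for polynomially bounded positive integer weights, can be found with high probability in time $\tilde O(m^{2-\sigma/4})$. In particular, the shortest cycle hypothesis is false.*

*The same follows if V-optimal histograms of polynomially bounded integers, with $K\le n^\kappa$, can be found in time $\tilde O(n^{1+\kappa-\sigma})$.*

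**Note.** A much weaker assumption already excludes a linearithmic exact method. With $L=3$, such a method would detect a triangle in a graph with $m$ edges in time $\tilde O(m)$. The classical bound is $O(m^{1.41})$ (Alon et al., 1997).

## 5. From graphs to data sets

### 5.1. Networks

**Definition 1.** A *network* has layers $0,\dots,M$. Layer $i$ consists of *wires* $0,\dots,s_i-1$, with $s_0=s_M=1$. The *size* of the network is $S=\sum_is_i$.

Layers $i-1$ and $i$ are joined by *module* $i$, which has one, two or three *routes*. A route is a non-empty set of arcs $w\to w+d$ with a common shift $d$. Arcs carry integer weights. Each route is declared *short* or *long*, and the long routes of the whole network are ranked $1,2,\dots$

A *path* goes from layer $0$ to layer $M$ along one arc per module. It is a *threshold path* if the ranks of the long routes it uses are exactly $1,\dots,j$, for some $j\ge0$.

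**Proposition 2.** *Put $W=Lm^c+1$. From a cycle instance one can build two networks in time $\tilde O(Lm)$. Both have $\log m\le M=O(N+L\log m)$, $m\le S=O(Lm\log m)$, and arc weights $O(W)$.*

1. *In the first, the least weight of a threshold path is the answer, if the answer is finite. Otherwise no threshold path has weight below $W$.*
2. *In the second, the answer is the least weight of a path using exactly $N-1$ long routes.*

### 5.2. A reference module

After rescaling, a cut will be a point $(\xi,\alpha)$ of the plane, and an interval will be a segment between two such points. Each interval will pay a penalty close to $1$ and have a cost close to

$$
f_0(\Delta\xi,\Delta\alpha)=-\frac{(\Delta\alpha)^2}{2\Delta\xi}.
$$

We call $-f_0$ the *gain* of the segment.

A reference module runs from $(-1,0)$ to $(1,0)$. Consider the two lines $\alpha=-3(1+\xi)$ and $\alpha=-3(1-\xi)$, and a small constant $\mu>0$. Route number $j\in\{1,2,3\}$ leaves the first line at the point $V_1$ with $\xi=j\mu$. At this abscissa, the second line is higher by $H=6j\mu$.

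- A short route has $r=2$ vertices. The vertex $V_2$ lies on the second line, $\vartheta H^2$ to the right of $V_1$.
- A long route has $r=3$ vertices. Here $V_2=V_1+(8H^2/5,\,2H)$, and $V_3$ lies on the second line, $\vartheta H^2$ to the right of $V_2$.

Put $V_0=(-1,0)$ and $V_{r+1}=(1,0)$. The *reference curve* is the polygon through the two ends and the vertices of all the routes of the module, taken from left to right.

**Proposition 3.** *For small $\mu$, the numbers $\vartheta>0$ can be chosen so that the following hold.*

1. *Each route $V_0,\dots,V_{r+1}$ has total gain exactly $r+17/2$.*
2. *Among non-empty sets of inner vertices of the reference curve, used as cuts, the total gain minus the number of cuts is maximised exactly by the routes.*

We fix such a $\mu$. There are then finitely many reference curves.

### 5.3. Mirrors

To carry many wires, we replace each vertex by a short curve, called a *mirror*. A one-parameter family of polygons bouncing on these mirrors will have constant cost. Changing the parameter along the way will be penalised.

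**Proposition 4.** *There are constants $c_1,c_2>0$ such that the following holds for all small $\eta$. Take a reference route. Let $f$ be within $\eta$ of $f_0$ in $C^5$ norm on a fixed neighbourhood of the vectors $V_{i+1}-V_i$. Let $|\nu-1|$, $|e|$ and $|b+r+17/2|$ be at most $\eta$, and put*

$$
P_0(t)=(-1+t,\,-3\nu^{3/2}t^2),\qquad P_{r+1}(t)=\bigl(1+t+e,\,-3(t+e)^2\bigr).
$$

*Then there are curves $P_1,\dots,P_r$, defined for $|t|\le3\eta$, such that*

$$
\Psi=\frac92\nu t_0+\sum_{i=0}^rf\bigl(P_{i+1}(t_{i+1})-P_i(t_i)\bigr)-\frac92(t_{r+1}+e)
$$

*satisfies, for all $t_0,\dots,t_{r+1}\in[-3\eta,3\eta]$,*

$$
c_1\sum_{i=0}^r(t_{i+1}-t_i)^2\le\Psi-b\le c_2\sum_{i=0}^r(t_{i+1}-t_i)^2. \tag{1}
$$

*Each $P_i$ stays within $c_2\eta$ of $V_i$. Its speed is at most $c_2$, and its horizontal speed is at least $c_1$ in absolute value.*

### 5.4. The data set

Take a network whose weights are at most $S^B$ in absolute value, where $B$ is a fixed integer. We choose constants in this order: a large integer $\rho$, a small $\eta$, and a large $C_0$. We then assume that $M$ is large.

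**Scales.** Module $i$ will hold $2\ell_i$ observations, where

$$
\ell_i=\Bigl\lceil\max_{1\le j\le M}(1+\eta/3)^{-|i-j|}\Bigl(\frac{\rho(s_{j-1}+s_j)}\eta+\log^2S\Bigr)\Bigr\rceil,\qquad \ell_0=\ell_1.
$$

Consecutive scales have a ratio within $\eta$ of $1$. Put

$$
Y_i=2(\ell_1+\dots+\ell_i),\quad n_1=Y_M,\quad n=61n_1,\quad\zeta=n^{-B-5},\quad q=n^{B+8}.
$$

Then $S\le n_1=O(S+M\log^2S)$. Let $E$ be the power of two in $[n^{C_0},2n^{C_0})$, and put $\beta=\log E$.

**Frame.** From left to right, the grid consists of a heavy cell, a *main range* of $qn_1$ cells, a second heavy cell, an empty stretch, and a third heavy cell. Each heavy cell contains $20n_1$ observations. The other $n_1$ observations lie in the main range.

Measure positions in the main range in units of $q$ cells. A cut is then a point $(y,x)$, where $x\in[0,n_1]$ is its position and $y$ counts the observations of the main range to its left. Up to terms with a fixed sum, an interval with $h$ observations and length $v$ costs

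$$
F(h,v)=h\log(v/h)+h-v-J(h). \tag{2}
$$

For Enum, $J(h)=\log\Gamma(h+1)-h\log h+h$. For NML, $J=0$.

The *local coordinates* of module $i$ are

$$
\xi=\frac{y-Y_{i-1}}{\ell_i}-1,\qquad\alpha=\frac{x-y}{\sqrt{\beta\ell_i}}.
$$

In these coordinates, $F/\beta$ is a function $f(\Delta\xi,\Delta\alpha)$. We have $v/h=1+\sqrt{\beta/\ell_i}\,\Delta\alpha/\Delta\xi$. Stirling's formula gives $J=O(\log n)$ and $J^{(k)}(h)=O(h^{-k})$ for $k\ge1$. Hence, on any fixed compact set with $\Delta\xi>0$,

$$
\|f-f_0\|_{C^5}=O\Bigl(\sqrt{\beta/\ell_i}+\frac{\log n}\beta\Bigr)\le\eta. \tag{3}
$$

**Marks.** Wire $w$ of layer $i$ is represented by the point, or *mark*,

$$
y=Y_i+\rho w,\qquad x=y-3\sqrt{\beta\ell_i}\,(\rho w/\ell_i)^2.
$$

It is given the potential $\pi_i(w)=9\beta\rho w/(2\ell_i)$. Each arc will receive $r$ marks, one near each inner vertex of its route.

A *traversal* of module $i$ chooses a wire $w$ of layer $i-1$, a route, one mark near each inner vertex of that route, and a wire $w'$ of layer $i$. Its *reduced cost* is the cost of its $r+1$ intervals plus $\pi_{i-1}(w)-\pi_i(w')$.

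Put $K_0=3M+4$ and $\beta_j=g(K_0+j)-g(K_0+j-1)$. The *price* of a short route is $-21\beta/2$. The price of the long route of rank $j$ is $-21\beta/2-\beta_j$.

**Proposition 5.** *The marks of the arcs can be computed in time $\tilde O(n)$, with integer $y$, so that the following hold for every route of price $p$.*

1. *The traversal that follows an arc of weight $\omega$ has reduced cost $p+\zeta\omega+O(1/q)$.*
2. *Every other traversal along the route has reduced cost at least $p+n^{-2}$.*

*In local coordinates, the marks are within $O(\eta)$ of their reference vertices, and the polygon through them has slopes $O(1)$.*

**Observations.** Call a mark a *peak* if the slope of its reference route decreases at the corresponding vertex. The wire marks of layers $1,\dots,M-1$ also count as peaks.

Replace each peak $(y,x)$ by $(y+1,x)$ and keep the other marks. Let $X(y)$ be the piecewise linear function through the resulting points. Its slopes are $1+o(1)$. For $1\le y\le n_1$, place observation $y$ in the cell containing $X(y)$.

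A cut with count $y$ can lie anywhere between observations $y$ and $y+1$. Every mark is therefore within one cell of a possible cut.

**The least squares case.** We use the same construction with no frame and no shift of the peaks. We take

$$
F(h,v)=-\frac{(v-h)^2}{2h},\qquad g(K)=\beta K,\qquad K_0=3M.
$$

Round each $X(y)$ to a multiple of $1/q$, and form the sequence $X(y)-X(y-1)-1$. The possible cuts are the points $(y,X(y))$, and half the sum of squared deviations is a constant plus $\sum F$. The criterion in this case is $\sum F+\beta K$. Multiplying the sequence by $q$ makes it integral.

### 5.5. Shape of near-optimal histograms

**Proposition 6.** *Let a histogram be within $n^{-3}$ of the minimum of the criterion.*

1. *In the MDL cases, each heavy cell is an interval, and so is the empty stretch. For G-Enum, $G=E$.*
2. *The cuts of the main range can be moved to within one cell of the marks of a sequence of traversals, one per module. This changes no count $y$ and does not increase the criterion.*

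## 6. Efficient search for near-optimal histograms

The hard data sets hide the answer in very small differences of code length. A tolerance proportional to the number of intervals makes the problem tractable.

**Theorem 3.** *Let $0<\delta\le1$ and $\Lambda=\log(2nE)$. For every data set, a deterministic algorithm using $O(n\Lambda^3\delta^{-5/2})$ arithmetic operations and elementary function evaluations returns a histogram within $\delta K^*$ of the minimum of Enum. Here $K^*$ is the number of intervals of an optimal histogram. The same holds for G-Enum, with an extra factor $O(\Lambda)$ in the running time.*

An interval of an optimal histogram cannot be split with profit. Its density is therefore close to that of any large block of observations inside it. This leaves few candidate densities for each dyadic block, and the dynamic programme can be run on a sparse graph.

## 7. Conclusion

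Under the shortest cycle hypothesis, no method for Enum, G-Enum, NML or V-optimal histograms is both exact on all inputs and truly subquadratic. In this sense, giving up exactness was necessary. For the enumerative criteria, a near-linear method can still come with a guarantee.

We do not close the gap between the quadratic lower bound and the cubic dynamic programme. We also leave open the complexity of a total error of one bit, and that of exact minimisation on independent samples from a fixed density. The reduction needs a strictly concave penalty or a budget on $K$. It says nothing about penalties that are linear in $K$.

## References

- Agarwal, U., Ramachandran, V., 2018. Fine-grained complexity for sparse graphs. STOC.
- Alon, N., Yuster, R., Zwick, U., 1997. Finding and counting given length cycles. Algorithmica 17.
- Ancona, B., Henzinger, M., Roditty, L., Vassilevska Williams, V., Wein, N., 2019. Algorithms and hardness for diameter in dynamic graphs. ICALP.
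- Bellman, R., 1961. On the approximation of curves by line segments using dynamic programming. Commun. ACM 4.
- Beneš, V., 1964. Optimal rearrangeable multistage connecting networks. Bell Syst. Tech. J. 43.
- Borell, C., 1973. Complements of Lyapunov's inequality. Math. Ann. 205.
- Guha, S., Koudas, N., Shim, K., 2006. Approximation and streaming algorithms for histogram construction problems. ACM Trans. Database Syst. 31.
- Jagadish, H., Koudas, N., Muthukrishnan, S., Poosala, V., Sevcik, K., Suel, T., 1998. Optimal histograms with quality guarantees. VLDB.
- Kanazawa, Y., 1988. An optimal variable cell histogram. Commun. Stat. Theory Methods 17.
- Killick, R., Fearnhead, P., Eckley, I., 2012. Optimal detection of changepoints with a linear computational cost. J. Am. Stat. Assoc. 107.
- Kociumaka, T., Polak, A., 2023. Bellman–Ford is optimal for shortest hop-bounded paths. ESA.
- Kontkanen, P., Myllymäki, P., 2007. MDL histogram density estimation. AISTATS.
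- Künnemann, M., Paturi, R., Schneider, S., 2017. On the fine-grained complexity of one-dimensional dynamic programming. ICALP.
- Lincoln, A., Vassilevska Williams, V., Williams, R., 2018. Tight hardness for shortest cycles and paths in sparse graphs. SODA.
- Maidstone, R., Hocking, T., Rigaill, G., Fearnhead, P., 2017. On optimal multiple changepoint algorithms for large data. Stat. Comput. 27.
- Mononen, T., Myllymäki, P., 2008. Computing the multinomial stochastic complexity in sub-linear time. PGM.
- Rozenholc, Y., Mildenberger, T., Gather, U., 2010. Combining regular and irregular histograms by penalized likelihood. Comput. Stat. Data Anal. 54.
- Runge, V., Truong, C., Querné, S., 2025. DUST: a duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467.
- Simensen, O., Christensen, D., Hjort, N., 2025. Random irregular histograms. arXiv:2505.22034.
- Tatti, N., 2019. Strongly polynomial efficient approximation scheme for segmentation. Inf. Process. Lett. 142.
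- Ullman, J., Yannakakis, M., 1991. High-probability parallel transitive-closure algorithms. SIAM J. Comput. 20.
- Wassermann, G., Wolf, E., 1949. On the theory of aplanatic aspheric systems. Proc. Phys. Soc. B 62.
- Zelaya Mendizábal, V., Boullé, M., Rossi, F., 2023. Fast and fully-automated histograms for large-scale data sets. Comput. Stat. Data Anal. 180. arXiv:2212.13524.

## Appendix A. Proofs of the propositions

### A.1. Proof of Proposition 1

For Enum, the binomial terms have increments $\log(1+E/K)$ and $\log(1+n/K)$. Both decrease with $K$, and the first decreases by $(1-o(1))/K$ at each step.

The increments of $\log^*$ are non-negative and $O(1/K)$. This function is concave except where a new iterated logarithm becomes positive, and there its slope jumps by $O(1/(K\log K))$. The claims follow.

For NML, the binomial term has increment $\log((E-K+1)/K)$, which decreases by at least $\log(1+1/K)$. For $K\ge2$, the formula of Mononen and Myllymäki (2008) gives

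$$
\mathcal R(n,K)=\sum_{j=0}^n\binom nj\frac{\Gamma(K-1+j)}{n^j\,\Gamma(K-1)}=\frac1{\Gamma(K-1)}\int_0^\infty t^{K-2}e^{-t}(1+t/n)^n\,dt.
$$

If $\phi$ is log-concave and integrable on $[0,\infty)$, then $\Gamma(p)^{-1}\int_0^\infty t^{p-1}\phi(t)\,dt$ is log-concave in $p>0$ (Borell, 1973). So $\log\mathcal R(n,K)$ is concave for $K\ge2$.

Finally, Kontkanen and Myllymäki (2007) give the recurrence

$$
\mathcal R(n,K+2)=\mathcal R(n,K+1)+\frac nK\,\mathcal R(n,K).
$$

As $\mathcal R(n,1)=1\le\mathcal R(n,2)\le n+1$, consecutive ratios lie in $[1,n+1]$. The recurrence also computes all the increments to inverse-polynomial accuracy in time $\tilde O(n)$. ∎

### A.2. Proof of Proposition 2

Number the vertices so that the sources are $0,\dots,N-1$, and write $N=2^a$. Each network consists of a left selector, a core and a right selector. Routes are short and weights are zero unless stated otherwise.

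**The core.** Let $s$ be the power of two in $[m,2m)$. Every permutation of $s$ wires is a product of $O(\log s)$ permutations, each of which changes at most one fixed binary digit $j$ (Beneš, 1964). The factorisation takes time $\tilde O(s)$. Each factor is a module with shifts among $0,\pm2^j$.

List the edges by tail, so that the edges leaving a vertex form a block of wires. One step of a walk is simulated as follows.

1. Keep only the vertices with an outgoing edge, and permute each to the first wire of its block.
2. For each $j<\log_2s$, add a module with the arcs $w\to w$, and with the arcs $w\to w+2^j$ that stay in a block. The first wire of a block now reaches exactly that block.
3. Add a module of arcs $w\to w$ that carry the edge weights.
4. Permute the edges into the order of their heads. Then apply the reverse of steps 2 and 1, with the blocks defined by heads.

The core consists of $L$ such steps. At each end, a module of arcs $w\to w$, for $w<N$, joins it to a layer of width $N$. Its paths from $w$ to $w'$ represent exactly the walks with $L$ edges from $w$ to $w'$, with their weights.

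**The selectors.** The left selector has stages $j=0,\dots,a-1$. Stage $j$ starts with a module from width $2^j$ to width $2^{j+1}$, with shifts $0$ and $2^j$. This module chooses digit $w_j$ of the wire. It is followed by $2^{a-1-j}$ *test modules*, all of whose arcs have the form $w\to w$.

Each stage has size $O(N)$, and there are $O(N)$ modules in all. The right selector is the reversed network. Write $w$ and $w'$ for the wires at which a path enters and leaves the core.

**First network.** Let $\gamma(0)=0,\dots,\gamma(N-1)$ be the reflected Gray code. Step $u$, from $\gamma(u-1)$ to $\gamma(u)$, changes one digit. Digit $j$ is changed by exactly $2^{a-1-j}$ steps. In each selector, assign the test modules of stage $j$ to these steps.

Give weight $W$ to the arcs of non-zero shift in the selectors. The test module of step $u$, in stage $j$, has a short route and a long route, both open to all wires. The long arc on a wire $z$ has weight

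$$
W\bigl(\mathbf 1\{z_j\ne\gamma(u)_j\}-\mathbf 1\{z_j\ne\gamma(u-1)_j\}\pm1\bigr).
$$

On the left, the sign is $+$ and the rank is $2u-1$. On the right, the sign is $-$ and the rank is $2u$.

Along a threshold path, these weights telescope. With $d_H$ the Hamming distance, the selectors contribute

$$
\begin{cases}W\bigl(d_H(w,\gamma(u))+d_H(w',\gamma(u))\bigr)&\text{with }2u\text{ long routes},\\ W\bigl(1+d_H(w,\gamma(u))+d_H(w',\gamma(u-1))\bigr)&\text{with }2u-1\text{ long routes}.\end{cases}
$$

This is zero exactly when the path has $2u$ long routes and $w=w'=\gamma(u)$. Otherwise it is at least $W$. Every source equals some $\gamma(u)$, and walks have weights in $[0,W)$. Claim 1 follows.

**Second network.** Put no weights in the selectors. In a left test module of stage $j$, wires whose digit $j$ is 1 have only a long arc, and the others have only a short arc. On the right, exchange the two roles. A path then uses

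$$
\sum_j2^{a-1-j}(w_j+1-w'_j)
$$

long routes. This equals $N-1$ exactly when $w=w'$. ∎

### A.3. Proof of Proposition 3

Let $\mu\to0$, with $\vartheta$ in a compact subset of $(0,\infty)$. For any non-empty set of inner vertices, the first and last segments each have gain tending to $9/2$.

The total gain of a short route tends to $9+1/(2\vartheta)$. That of a long route tends to $9+5/4+1/(2\vartheta)$. The intermediate value theorem gives claim 1, with $\vartheta\to1/3$ and $\vartheta\to2/5$ respectively.

A segment joining vertices of different routes has $\Delta\xi\ge\mu/2$ and $\Delta\alpha=O(\mu)$, so its gain tends to $0$. In a short route, the gain of $V_1V_2$ tends to $3/2$. In a long route, the gains of $V_1V_2$, $V_2V_3$ and $V_1V_3$ tend to $5/4$, $5/4$ and $1/4$.

The gain minus the number of cuts thus tends to $9$ plus one term for each route that is met. This term is $-1/2$ if all vertices of the route are used, and at most $-3/4$ otherwise. A route has value exactly $9-1/2$, while every other non-empty set has a limit of at most $9-3/4$. ∎

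### A.4. Proof of Proposition 4

Let $\theta_i$ and $\Delta_i$ be the slope and the horizontal length of $V_iV_{i+1}$. Then $\theta_0=-3$, $\theta_r=3$, consecutive slopes differ, and $\Delta_0,\Delta_r>1/2$. For a segment $pp'$ with slope $\theta$ and horizontal length $\Delta$,

$$
\nabla_{p'}f_0(p'-p)=(\theta^2/2,\,-\theta),\qquad D_pD_{p'}f_0(p'-p)[u,u']=\frac{(u_\alpha-\theta u_\xi)(u'_\alpha-\theta u'_\xi)}\Delta. \tag{A.1}
$$

Let $\Phi(t,p_1,\dots,p_r,t')$ be the expression defining $\Psi$, with $t_0=t$, $t_{r+1}=t'$, and free points $p_i=(\xi_i,\alpha_i)$ in place of $P_i(t_i)$.

The *reference configuration* is $f=f_0$, $\nu=1$, $e=t=t'=0$, $b=-r-17/2$ and $p_i=V_i$. We check all signs and non-degeneracy conditions there. They persist for small $\eta$ by continuity.

**Initial points.** At $t=t'=0$ we solve

$$
\partial_t\Phi=0,\qquad\partial_{t'}\Phi=0,\qquad\Phi=b. \tag{A.2}
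$$

The reference configuration is a solution, by (A.1) and Proposition 3. Take three unknowns: a vertical move of $p_1$, a vertical move of $p_r$, and a move of $p_1$ in the direction $(1,\theta_0)$.

By (A.1), the first equation has a non-zero derivative only in the first unknown, and the second equation only in the second. Moreover,

$$
\nabla_{p_i}\Phi=\bigl((\theta_{i-1}^2-\theta_i^2)/2,\ \theta_i-\theta_{i-1}\bigr). \tag{A.3}
$$

So the derivative of $\Phi$ in the third unknown is $-(\theta_1-\theta_0)^2/2\ne0$. The Jacobian is triangular and invertible. The inverse function theorem gives a solution $P_i(0)=V_i+O(\eta)$.

**The differential equation.** Set $t'=t$, and let

$$
\dot P_i=v_i\,(1,\tau_i),\qquad\tau_i=-\partial_{\xi_i}\Phi/\partial_{\alpha_i}\Phi.
$$

Then $\nabla_{p_i}\Phi\cdot\dot P_i=0$. Choose $v_1$ so that $\partial_t\Phi$ stays constant, and $v_r$ so that $\partial_{t'}\Phi$ stays constant. If $r=3$, put $v_2=2/(\theta_1-\theta_2)$.

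We check that these choices are well defined. In the reference configuration, $\tau_i=(\theta_{i-1}+\theta_i)/2$. Put

$$
o_i=v_i(\theta_{i-1}-\theta_i)/2\quad(1\le i\le r),\qquad o_0=o_{r+1}=3.
$$

By (A.1), the mixed derivative of the cost of segment $i$, along the velocities of its two ends, is $-o_io_{i+1}/\Delta_i$. A direct expansion gives

$$
\partial_t^2\Phi=9(2-1/\Delta_0),\qquad\partial_{t'}^2\Phi=9(2-1/\Delta_r).
$$

The conditions on $v_1$ and $v_r$ are therefore non-degenerate linear equations. Their solutions are $o_1=3(2\Delta_0-1)$ and $o_r=3(2\Delta_r-1)$. If $r=3$, then $o_2=1$. All the $o_i$ are positive, so no $v_i$ vanishes and all the mixed derivatives are negative.

The vector field is bounded in $C^3$ near the reference configuration. For small $\eta$, the solution thus exists on $|t|\le3\eta$ and satisfies the stated bounds on position and speed.

**The inequality.** Write $\Psi=\sum_{i=0}^rC_i(t_i,t_{i+1})$, including the two linear terms in $C_0$ and $C_r$. We have shown that $2c_1\le-\partial_1\partial_2C_i\le2c_2$ for suitable constants. Put

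$$
a_i(t)=\int_0^t\partial_1C_i(u,u)\,du,\qquad b_i(t)=\int_0^t\partial_2C_i(u,u)\,du.
$$

The difference $C_i(t,t')-C_i(0,0)-a_i(t)-b_i(t')$ is the integral of $-\partial_1\partial_2C_i$ over a triangle of area $(t-t')^2/2$.

By construction, $a_0=0$, $b_r=0$, and $b_{i-1}+a_i=0$ for $1\le i\le r$. By (A.2), $\sum_iC_i(0,0)=b$. Summing over $i$ gives (1). ∎

### A.5. Proof of Proposition 5

Take a route of module $i$, with shift $d$ and price $p$, and write $\ell=\ell_i$. Apply Proposition 4 with

$$
\nu=\ell_i/\ell_{i-1},\qquad e=\rho d/\ell,\qquad b=p/\beta.
$$

Its hypotheses hold by (3), Proposition 1 and the choice of scales.

Wire $w$ of layer $i-1$ is the point $P_0(\rho w/\ell)$. Wire $w'$ of layer $i$ is the point $P_{r+1}(\rho(w'-d)/\ell)$. With the given potentials, $\beta\Psi$ is exactly the reduced cost. In the estimates that follow, implied constants do not depend on $\rho$ or $\eta$.

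For an arc $w\to w+d$, choose on each mirror a point with integer $y$ and parameter $\rho w/\ell+O(1/\ell)$. This is possible because the horizontal speeds are bounded below. It suffices to know the ordinates up to $O(\ell^{-2})$. By (1), the arc then has reduced cost $p+O(\beta\ell^{-2})$.

By (A.3), $|\partial_{\alpha_1}\Phi|$ is bounded below, and $|\zeta\omega|\le\beta\ell^{-2}$. A vertical move of the first mark by $O(\ell^{-2})$ therefore brings the reduced cost to $p+\zeta\omega$. Bisection finds this move to the required accuracy. This proves claim 1.

In any other traversal, two consecutive parameters differ by at least $(\rho-O(1))/\ell$. Its reduced cost is at least

$$
p+\beta\ell^{-2}\bigl(c_1(\rho-O(1))^2-O(1)\bigr).
$$

For large $\rho$, this is at least $p+n^{-2}$, which proves claim 2.

Marks on one mirror are at least $1/\ell$ apart horizontally, and within $O(\ell^{-2})$ of a curve of bounded slope. Marks near different vertices are a constant distance apart horizontally. The polygon through the marks thus has bounded slopes.

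It remains to bound the running time. Newton's method solves (A.2). A second-order one-step method with step $1/\ell$, followed by linear interpolation, gives the mirrors with error $O(\ell^{-2})$ in $O(\ell)$ steps. All numbers need only $O(\log n)$ bits. At this precision, Stirling's series evaluates $J$ and its derivatives in polylogarithmic time. The total is $\tilde O(\sum_i\ell_i)=\tilde O(n)$. ∎

### A.6. Proof of Proposition 6

**Step 1: the frame.** Delete all zero-length intervals and merge all adjacent empty intervals. At most $2n_1+7$ intervals remain. None of these operations increases the criterion, and the last one lowers it by more than $1$. So no such operation was possible, and $K\le2n_1+7$. In particular, the bound $K\le n$ for NML never obstructs the changes below.

Suppose that a heavy cell lies in an interval of $T\ge2$ cells, and isolate it with at most two cuts. The term $\sum h_k\log E_k$ falls by at least $20n_1\log T$. The multinomial term rises by at most the entropy of the split times the number of observations split.

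- If the interval contains no other heavy cell, the rise is at most $n_1(20\log\frac{21}{20}+\log42)<10n_1\log2$.
- Otherwise the rise is at most $n\log3$, and $T\ge n_1$.

In both cases the net fall is at least $10n_1\log T$. The new cuts cost only $O(\beta)$.

For G-Enum with $G<E$, every interval has $T\ge E/G\ge2$. We first raise $G$ to $E$, which costs at most $K\log(E/G)+O(\beta)$, and then isolate a heavy cell. The criterion still falls by more than $1$. Claim 1 follows.

**Step 2: an estimate for every interval.** Put $A(y)=X(y)-y$. For an interval of the main range with counts $y\le y'$ at its ends, put $h=y'-y$ and

$$
Q=\frac{(A(y')-A(y))^2}{2h},
$$

with $Q=0$ if $h=0$.

In module $i$ we have $|A'|=O(\sqrt{\beta/\ell_i})=o(1)$, and $A(Y_i)=O(1)$. For an interval meeting several modules, compare each end with the nearest $Y_i$ inside the interval. This gives $|A(y')-A(y)|=O(1+\sqrt{\beta h})$. The same bound holds within one module, so $Q=O(\beta)$ in all cases.

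The length of the interval is $v=h+A(y')-A(y)+O(1)$. If $h\ge2$, then $v/h\in[0.4,1.6]$, and expanding (2) gives $F=-(1+o(1))Q+O(\log n)$. If $h\le1$, then $1/q\le v=O(1)$, so $F=O(\log n)$ and $Q=o(1)$. The constants in $O(\log n)$ do not depend on $C_0$. For large $C_0$ we obtain

$$
|F+Q|\le\eta\beta,\qquad|g(K+1)-g(K)-\beta|\le\eta\beta. \tag{A.4}
$$

These bounds also hold in the least squares case.

**Step 3: the number of cuts in a module.** By the Cauchy–Schwarz inequality, the intervals inside a module satisfy $\sum Q\le\frac12\int(A')^2=O(\beta)$. Compare with the histogram that keeps only the first and last cuts of the module. By (A.4), the module contains $O(1)$ cuts.

It also contains at least one cut. Otherwise, add cuts at $\xi=-1/2,\ 0,\ 1/2$. The outer two do not decrease $\sum Q$. The middle one increases it by $(9/2-O(\eta))\beta$, while the three cuts cost $(3+O(\eta))\beta$.

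**Step 4: the cuts are near a reference route.** Fix a small radius. We claim that, for small $\eta$, the following holds at every module. There is exactly one cut within this radius of each of its ends, and exactly one within this radius of each inner vertex of one route. There is no other cut between them.

Suppose not, and take counterexamples with $\eta\to0$. Consider the offending module together with two neighbours on each side, where they exist, in the local coordinates of the offending module.

By Step 3, we may pass to a subsequence along which the shapes of these modules and the number of their cuts are fixed, and the cuts converge to $z_0\le\dots\le z_k$. The rescaled functions $A$ converge uniformly to the concatenated reference curves, with bounded Lipschitz constants. The gains therefore converge, including those of intervals whose lengths tend to zero.

By (A.4) and near-optimality, the limit maximises the total gain minus $k$ among all finite sequences with the same two extreme points. In particular, the $z_j$ are distinct.

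Every inner $z_j$ is a vertex of the reference curve. Indeed, suppose that it lies inside a linear piece of slope $\tau$, and let $\theta_-$ and $\theta_+$ be the slopes of its two segments. The second derivative of the gain in $z_j$ is

$$
\frac{(\tau-\theta_-)^2}{z_j-z_{j-1}}+\frac{(\tau-\theta_+)^2}{z_{j+1}-z_j}.
$$

At a maximum this must vanish, so $\theta_-=\theta_+$. Deleting the cut then improves the objective by $1$, a contradiction.

By Step 3, each end of the offending module is either an extreme point of the sequence or at distance at least $2$ from both extreme points. In the second case it must still be a cut. Otherwise there is no cut within distance $1/2$ of it, and three new cuts gain $9/2$ at a cost of $3$.

For the same reason, some inner vertex of the module is a cut. By Proposition 3, the inner cuts form a route. This contradicts the choice of the counterexamples.

**Step 5: the cuts are marks.** Fix the two neighbours of an inner cut, and consider the cost of its two intervals as a function of the cut. In the reference configuration, with incoming slope $\theta_-$ and outgoing slope $\theta_+$, the derivative in $\alpha$ is $\theta_+-\theta_-\ne0$. The Hessian is

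$$
-\frac{(d\alpha-\theta_-d\xi)^2}{\Delta_-}-\frac{(d\alpha-\theta_+d\xi)^2}{\Delta_+},
$$

which is negative definite. By (3) and Step 4, both properties hold uniformly for the true cost, if the radius and $\eta$ are small.

Keeping its count $y$, we may therefore move each cut to its most favourable position without increasing the criterion. Up to one cell, this position is $\hat p(y)=(y,X(y+1))$ near peaks, and $\hat p(y)=(y,X(y))$ near the other marks. In the least squares case no move is needed, and $\hat p(y)=(y,X(y))$.

Suppose that $\hat p(y)$ is not a mark. It is then the midpoint of $\hat p(y-1)$ and $\hat p(y+1)$. By strict concavity, moving the cut to one of these two points saves at least $\Omega(\beta/\ell_i^2)-O(1/q)>n^{-3}$. This contradiction proves claim 2. ∎

## Appendix B. Proofs of the lower bounds

### B.1. Proof of Theorem 1

Apply Section 5.4 to the first network of Proposition 2. The bounds on $n$, $E$ and the running time follow from Propositions 2 and 5.

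Consider a sequence of traversals, and let $U$ be the set of ranks of its long routes. The corresponding histogram has $K_0+|U|=O(M)$ intervals. Let $e_i$ be the reduced cost of traversal $i$ minus the price of its route. The potentials cancel, so the criterion equals

$$
\Gamma_0+\Bigl(\sum_{j=1}^{|U|}\beta_j-\sum_{j\in U}\beta_j\Bigr)+\sum_{i=1}^Me_i+O(n/q), \tag{B.1}
$$

where $\Gamma_0$ does not depend on the traversals.

By Proposition 1, the bracket vanishes if $U=\{1,\dots,|U|\}$, and is at least $1/(2n)$ otherwise. By Proposition 5, a threshold path of total weight $\omega$ has criterion

$$
\Gamma_0+\zeta\omega+O(n/q),\qquad|\zeta\omega|\le n^{-4}.
$$

Every other sequence of traversals has criterion at least $\Gamma_0+n^{-2}/2$.

Now take a histogram within $\zeta/2$ of the minimum. By Proposition 6, its counts identify a sequence of traversals whose histogram is at least as good. Since $n/q=o(\zeta)$, this sequence is a threshold path of least weight whenever a threshold path exists.

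We check whether the sequence is a threshold path of weight below $W$. If so, we return its weight. Otherwise we return $+\infty$. This is correct by Proposition 2. Finally, take $C=\max(C_0+1,B+6)$. ∎

### B.2. Proof of Theorem 2

Apply the least squares construction to the second network, with budget $K=3M+N-1$. The sequence has length $n_1$, which plays the role of $n$ in the statement. Formula (B.1) holds with a zero bracket, because $\beta_j=\beta$ for all $j$. By Proposition 6, the minimum of the penalised criterion is at least $\Gamma_0-2n^{-4}$.

Suppose that the answer is finite. Some path then has exactly $K$ intervals and penalised criterion at most $\Gamma_0+2n^{-4}$. A V-optimal histogram has no larger squared error and no more intervals than this path. It is thus within $4n^{-4}$ of the penalised minimum. It also has exactly $K$ intervals, since each missing interval would save a further $\beta$.

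By Proposition 6 and (B.1), it follows a path with $N-1$ long routes, and has least weight among such paths. If the answer is infinite, no such path exists. Checking the histogram distinguishes the two cases. ∎

### B.3. Proof of Corollary 1

Remove or add isolated vertices, changing $m$ by at most a constant factor, so that the graph has $m$ vertices and at most $m$ edges. Put $L_0=m^{\sigma/4}$, and let $N$ be the largest power of two not exceeding $m^\kappa/\log m$.

Cover the vertices by $\lceil m/N\rceil$ sets of sources. For each set and each $L\le L_0$, apply Theorem 1 or Theorem 2. The number of intervals is $O(N+L_0\log m)\le n^\kappa$, so the assumed algorithm applies. The total time is

$$
\tilde O\bigl(L_0\,m^{1-\kappa}\,(L_0m)^{1+\kappa-\sigma}\bigr)=\tilde O(m^{2-\sigma/4}).
$$

Since weights are positive, every closed walk contains a cycle of no larger weight. We have therefore found the optimum if some optimal cycle has at most $L_0$ edges.

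Otherwise, a random sample of $O(m\log m/L_0)$ vertices meets an optimal cycle with high probability. Dijkstra's algorithm finds the lightest cycle through each sampled vertex, in total time $\tilde O(m^2/L_0)$. We return the better of the two results. ∎

## Appendix C. Proof of Theorem 3

An optimal Enum histogram has no zero-length interval, and its cuts are boundaries of occupied cells (Zelaya Mendizábal et al., 2023, Propositions 1 and 8). This gives at most $2n$ candidate cuts $(y,x)$, with at most two for each count $y$. Here $x$ is measured in cells.

For $h\ge1$, the cost of an interval of length $v$ is

$$
h\log v-\log h!=\min_{\theta>0}(\theta v-h\log\theta)-J(h).
$$

The minimum is attained at $\theta=h/v$. Multiplying this rate by $e^z$ raises the expression by $h(e^z-1-z)$. We also have $0\le J(h)=O(\Lambda)$ and $0<J'(h)<1/(2h)$.

**Few rates are needed.** Sort the observations. A non-empty interval with $h$ observations contains a dyadic block of ranks $(j2^a,(j+1)2^a]$ with $2^a>h/4$. Let $I$ be the smallest range of cells containing this block. Let $h_I\ge2^a$ be its count, and $\theta_I$ its count per cell.

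Suppose that the interval belongs to an optimal histogram, and write $h/v=\theta_Ie^z$. Splitting it at the ends of $I$ lowers the interval costs by at least $h_I(e^z-1-z)-J(h)$. It raises $g$ by $O(\Lambda)$. Hence $2^a(e^z-1-z)=O(\Lambda)$, which gives $|z|=O(\Lambda2^{-a/2})$.

For each dyadic block, keep the rates $\theta_Ie^z$ with $z$ in this range and a multiple of $\sqrt{\delta/2^{a+2}}$. There are $O(\Lambda/\sqrt\delta)$ of them. For each non-empty optimal interval, one of these rates attains the minimum above to within $\delta$.

**A sparse graph.** For each block, consider the $4\cdot2^a$ nearest possible starting counts $y\le j2^a$, and the $4\cdot2^a$ nearest possible ending counts $y'\ge(j+1)2^a$. Divide each of these two ranges into $O(1/\delta)$ groups of at most $\lceil\delta2^a\rceil$ consecutive values.

For a pair of groups, let $h_0$ be the least value of $y'-y$. Then $0\le J(y'-y)-J(h_0)\le\delta$ throughout the pair.

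Create an auxiliary node for each pair of groups and each retained rate $\theta$. Add the following arcs.

- From each candidate $(y,x)$ of the first group to the node, with cost $-\theta x+y\log\theta-J(h_0)$.
- From the node to each candidate $(y',x')$ of the second group, with cost $\theta x'-y'\log\theta$.
- Between two candidates with the same count, from left to right, with cost $0$.

This acyclic graph has $O(n\Lambda^2\delta^{-3/2})$ arcs. Every path between the two extreme cuts defines a histogram whose total interval cost is at most the cost of the path. An optimal histogram, with total interval cost $Z^*$, is represented by a path of cost at most $Z^*+2\delta K^*$.

**The penalty.** Write $g=g_0+\log^*$, where $g_0$ is concave. There is a constant $c_3$ such that $\log^*K-\log^*K^*\le c_3(K-K^*)/K^*$ for $K\ge K^*$.

If $K^*\le c_3/\delta$, it suffices to compute a cheapest path with exactly $K$ intervals for each $K\le c_3/\delta$. The error is at most $2\delta K^*$.

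Otherwise put $b^*=g_0(K^*+1)-g_0(K^*)$, which is positive and $O(\Lambda)$. For each of the first $O(\Lambda/\delta)$ multiples $b$ of $\delta$, compute a cheapest path with an extra charge $b$ per interval. One of these values satisfies $\delta\le b-b^*\le2\delta$. If its path has $K$ intervals, the concavity of $g_0$ bounds the error by

$$
2\delta K^*-(b-b^*)(K-K^*)+\log^*K-\log^*K^*.
$$

This is at most $4\delta K^*$ if $K\le K^*$, and at most $2\delta K^*$ if $K>K^*$.

Run both procedures with $\delta/4$ in place of $\delta$, and return the best histogram found. They use $O(\Lambda/\delta)$ passes over the graph, which gives the stated bound.

For a fixed $G$, G-Enum equals Enum on $G$ cells plus a constant. Repeating the algorithm for the $1+\log_2E$ granularities proves the last claim. ∎
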